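# Sharp Convergence of Random Reshuffling under Over-Parameterization and the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-parameterized models are usually trained by random reshuffling (RR), and their individual losses are usually nonconvex. We study RR on an $L$-smooth, $\mu$-Polyak-Łojasiewicz (PL) average of $n$ losses that are $L_{\max}$-smooth and satisfy a strong growth condition with constant $\rho$. The best known sample complexity in this setting is $\tilde O(L_{\max}(n+\sqrt{n\rho})/\mu)$. Under the same assumptions we prove a complexity of $O(n+\frac{\Lambda}{\mu}\ln\frac1\epsilon)$, where
$$\Lambda=L\min\{\rho,\sqrt{n\rho}\}+L_{\max}\sqrt\rho+L_{\max}\frac{n}{\ln n}.$$
The gain can be as large as $\sqrt n$. We also prove a lower bound that matches up to a universal constant, including the factor $\ln n$, once $\rho$ exceeds both a universal constant and $(L_{\max}/L)^2$. The lower bound covers every constant step size and every way of ordering the data. In particular, the recent result that RR dominates SGD for convex losses does not extend to nonconvex losses, even when their average is a convex quadratic.

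## 1 Introduction

The problem studied in this paper is the minimization of a finite sum,
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad n\ge2 .$$
Stochastic gradient descent (SGD) draws an independent index at every step. Random reshuffling (RR) instead draws a uniform permutation $\pi^t$ of $[n]=\{1,\dots,n\}$ in each epoch $t=1,\dots,T$, independently of the past, and computes
$$x^t_{k+1}=x^t_k-\eta\nabla f_{\pi^t_{k+1}}(x^t_k),\qquad k=0,\dots,n-1, \tag{1}$$
with $x^1_0=x_0$ and $x_0^{t+1}=x_n^t$.

A standard model of over-parameterized training combines the PL inequality with the strong growth condition (SGC) or the weak growth condition (WGC). Under PL and the SGC, SGD needs $\tilde O(\rho L/\mu)$ gradient evaluations [2]. Fan, Thrampoulidis and Schmidt [1, Theorem 1] analyzed RR in this model, allowing an additive error $\sigma^2$ in the growth condition. For $\eta\lesssim 1/(L_{\max}(n+\sqrt{n\rho}))$ they proved
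$$\mathbb E[f(x_n^T)-f^*]\le\Big(1-\frac{n\eta\mu}{4}\Big)^T(f(x_0)-f^*)+\frac{4\eta^2nL_{\max}^2\sigma^2}{\mu}. \tag{2}$$

Two questions remain. First, (2) depends on $L_{\max}$ throughout, while the SGD bound depends on $L$, which may be far smaller. Is this loss real? Second, the restriction $\eta\lesssim1/(nL_{\max})$ has recently been removed for convex $f_i$ [7]. Can it be removed without convexity?

We answer both. The factor $\sqrt{n\rho}$ need only multiply $L$. The restriction on $\eta$ can be relaxed by a factor of $\ln n$, and in general by no more.

## 2 Related Work

*RR for Nonconvex and PL Problems:* rates without component convexity were given by Ahn et al. [6], Mishchenko et al. [4] and Nguyen et al. [5]. To our knowledge, (2) is the best existing result under our assumptions. Koloskova et al. [11] allow large steps and arbitrary orderings under a uniform variance bound, and obtain sublinear rates. The closest recent work is by Li [10], who treats nonconvex components with a strongly convex average and $\eta\le\mu/(32nL_{\max}^2)$. When the Hessian of $f$ is Lipschitz, Li removes a factor of $n$ from the leading noise term, using a bound on the *mean* of the sampling bias. We bound its *second moment*, and we need neither strong convexity nor a Lipschitz Hessian.

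*RR for Convex Components:* Liu [7] proved that RR dominates SGD for all $\eta<2/L_{\max}$ when every $f_i$ is convex, and gave a restarted variant for objectives with quadratic growth. Last-iterate results with large steps appear in [8, 9]. These works use component convexity, and we do not improve on them in that setting.

*Lower Bounds:* Rajput et al. [18] and Cha et al. [19] proved sublinear lower bounds driven by additive noise. The latter work includes PL objectives and arbitrary permutations. Kim et al. [20] showed that nonconvex components can greatly slow the incremental gradient method, and De Sa [21] gave convex instances on which RR loses to SGD. Our lower bound concerns the linear rate under exact interpolation.

*Stability and Auxiliary Sequences:* coupling runs that differ by a swap goes back to Nagaraj et al. [12]. Koren et al. [13] treat the sampling bias as a generalization gap, and their nonsmooth lower bounds use iterates that remember past samples, as two of our instances do. Our Lemma 2 adapts to permutations the second-moment bound of Feldman and Vondrák [14] (see also [15]). The first step of Lemma 3 is the expansivity argument of Hardt et al. [16]. Lemma 5 uses perturbed iterates [17], with blocks of length $1/(\eta L)$ as in [11].

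## 3 Assumptions

Throughout, $0<\mu\le L\le L_{\max}$. No function is assumed to be convex.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, each $\nabla f_i$ is $L_{\max}$-Lipschitz, and $f$ attains its minimum $f^*$.

**Assumption 2 ($\mu$-PL).** For all $x$, $\ \|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

The growth conditions concern $s(x)=\big(\frac1n\sum_i\|\nabla f_i(x)\|^2\big)^{1/2}$.

**Assumption 3 (Relaxed SGC).** There are $\rho\ge1$ and $\sigma\ge0$ with $s(x)^2\le\rho\|\nabla f(x)\|^2+\sigma^2$ for all $x$.

**Assumption 4 (Relaxed WGC).** There are $\alpha,\sigma\ge0$ with $s(x)^2\le2\alpha L(f(x)-f^*)+\sigma^2$ for all $x$.

The SGC and WGC are the cases $\sigma=0$. Each implies interpolation, meaning that every $\nabla f_i$ vanishes at the minimizers of $f$. Conversely, under Assumptions 1 and 2, interpolation implies the SGC with $\rho=(L_{\max}/\mu)^2$ (Appendix A). Larger values of $\rho$ are therefore redundant when $\sigma=0$.

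The letters $c$ and $C$ denote positive universal constants, and $\lesssim$ hides such a constant. We do not optimize them.

## 4 Contributions

**Table 1.** Gradient evaluations per unit of $\ln(1/\epsilon)$ under PL and the SGC, and the limiting error under the relaxed SGC. Universal constants are omitted.

| Method | Complexity | Limiting error, in units of $\sigma^2/\mu$ |
|---|---|---|
| SGD [2, 3] | $\rho L/\mu$ | $\eta L$ |
| RR [1] | $L_{\max}(\sqrt{n\rho}+n)/\mu$ | $\eta^2nL_{\max}^2$ |
| **RR (Theorem 1)** | $\Lambda/\mu$ | $\min\{\eta L,\eta^2nL^2\}+\eta^2L_{\max}^2$ |
| **Any ordering (Theorem 2)** | at least $\Lambda/\mu$, in the range (5) | not addressed |

*A Faster Rate for RR:* up to constants, our bounds are never worse than (2). They improve the complexity by up to $\sqrt n$ and the limiting error by up to $n$. For example, let $L_{\max}=\sqrt nL$ and $\rho=n^2$. Then SGD and (2) both give $n^2L/\mu$, whereas we obtain $n^{3/2}L/\mu$. Even when $L=L_{\max}$, we gain a factor of $\ln n$ for $\rho\le n/\ln n$.

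*A Matching Lower Bound:* each of the three terms of $\Lambda$ is necessary. The hard instances defeat all sequences of permutations, so no adaptive choice of orderings improves on RR in the worst case.

*Comparison with SGD:* our bound is much smaller than that of SGD exactly when
$$\rho\gg\max\Big\{n,\ \frac{L_{\max}^2}{L^2},\ \frac{nL_{\max}}{L\ln n}\Big\}.$$
The condition in [1, Remark 1] is $\rho\gg nL_{\max}^2/L^2$. For $\rho$ above a universal constant, our condition cannot be weakened (Corollary 1 and Remark 3).

## 5 Convergence Results

All results use a constant step size, and are proved in Appendix C. Recall that
$$\Lambda=L\min\{\rho,\sqrt{n\rho}\}+L_{\max}\sqrt\rho+L_{\max}\frac n{\ln n}. \tag{3}$$

**Theorem 1 (RR + $\mu$-PL).** *There are universal constants $c,C>0$ such that, under Assumptions 1, 2 and 3, RR with $0<\eta\le c/\Lambda$ satisfies, for every $T\ge1$,*
$$\mathbb E[f(x_n^T)-f^*]\le\Big(1-\frac{\eta\mu}2\Big)^{nT}(f(x_0)-f^*)+\frac{C\sigma^2}{\mu}\Big(\min\{\eta L,\eta^2nL^2\}+\eta^2L_{\max}^2\Big). \tag{4}$$
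*If Assumption 4 replaces Assumption 3, the same holds with $\rho=\max\{1,\alpha L/\mu\}$.*

*Remark 1.* Under Assumptions 1 and 3 alone, the same step sizes give
$$\frac1{nT}\sum_{t=1}^T\sum_{k=0}^{n-1}\mathbb E\|\nabla f(x_k^t)\|^2\lesssim\frac{f(x_0)-f^*}{\eta nT}+\big(\min\{\eta L,\eta^2nL^2\}+\eta^2L_{\max}^2\big)\sigma^2 .$$

**Theorem 2 (Any ordering + $\mu$-PL).** *There are universal constants $C_*,\rho_0$ with the following property. Let $n\ge2$, let*
$$\max\{\rho_0,(L_{\max}/L)^2\}\le\rho\le(L_{\max}/\mu)^2, \tag{5}$$
*and let $\eta\ge C_*/\Lambda$. Then there are functions satisfying Assumptions 1, 2 and 3 with $\sigma=0$, and a point $x_0$, such that for every sequence of permutations and every $T$ the iteration (1) satisfies*
$$f(x_n^T)-f^*\ge\tfrac12(f(x_0)-f^*)>0 .$$

**Corollary 1.** *Assume (5) and $0<\epsilon<1/2$. Let $N$ be the least value of $nT$ for which RR, with some step size, guarantees $\mathbb E[f(x_n^T)-f^*]\le\epsilon(f(x_0)-f^*)$ on all problems satisfying Assumptions 1, 2 and 3 with $\sigma=0$. Then*
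$$N=\Theta\Big(n+\frac\Lambda\mu\ln\frac1\epsilon\Big).$$
*The lower bound also holds for every other rule for choosing the permutations.*

*Remark 2.* Take $L=\mu=1$, $\rho=\rho_0$ and $L_{\max}=\sqrt{\rho_0}$. SGD then converges linearly with a step size independent of $n$. RR can fail to converge at any step size above $C\ln n/n$, and it does so on an instance where $f$ is a convex quadratic (Case 1 of the proof).

*Remark 3.* If $\rho_0\le\rho<(L_{\max}/L)^2$, we may apply Corollary 1 with $L\sqrt\rho$ in place of $L_{\max}$. This gives $N\gtrsim\frac{\rho L}{\mu}\ln\frac1\epsilon$, so RR cannot beat the SGD bound in this range. We do not determine its exact complexity there.

*Remark 4.* The hard instance depends on $\eta$, and in one case its dimension is exponential in $n$. Fan et al. [1] also assume that each $f_i$ is bounded below. Theorem 1 does not need this. Theorem 2 can be made to respect it up to any prescribed horizon $T$, so Corollary 1 is unaffected.

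### 5.1 Proof Sketch

Within an epoch we write
$$x_k=x_0-\eta\sum_{j<k}\nabla f(x_j)-\eta Z_k-\eta Q_k .$$
Here $Z_k$ is the accumulated noise with all gradients frozen at $x_0$, and $Q_k$ is the correction for unfreezing them.

The term $Z_k$ has size $\sqrt n\,s(x_0)$ and vanishes at $k=n$. In the descent inequality it only moves the points at which $\nabla f$ is evaluated, so it costs $L$ rather than $L_{\max}$.

For $Q_n/n$, the triangle inequality gives a noise contribution of $\eta L_{\max}\sqrt n\,s(x_0)$, which leads to (2). We show instead that $Q_n/n$ is controlled by the effect of swapping two samples (Lemma 2), which saves the factor $\sqrt n$.

A direct estimate of the effect of a swap grows exponentially in $\eta nL_{\max}$. Lemma 3 shows that the exponential only multiplies terms that carry a factor $L$ or a negative power of $n$. This lets $\eta nL_{\max}$ be of order $\ln n$.

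For the lower bound, some coordinates record the set of samples used so far in the epoch. The unused samples can then all push uphill, while the used samples push downhill and keep the average gradient unchanged. Only the unused samples are applied. The push is initially polynomially small in $n$, but it can be amplified by $\exp(\Omega(\eta nL_{\max}))$, which explains the logarithm.

## 6 Conclusion

We have determined, up to universal constants, the worst-case complexity of constant-step RR for PL objectives under the SGC in the range (5). The upper bound also covers the WGC and approximate interpolation. Two problems remain open: the exact complexity when $\rho<(L_{\max}/L)^2$, and whether the term $nL_{\max}/\ln n$ is necessary in dimension polynomial in $n$.

## A Facts about the SGC and WGC

In the appendices we write $M=L_{\max}$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

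*(a) Assumption 4 implies Assumption 3 with $\rho=\max\{1,\alpha L/\mu\}$.*

*(b) If $s\le\sigma$ on the set $X^*$ of minimizers, then $s(x)\le\frac M\mu\|\nabla f(x)\|+\sigma$ for all $x$.*

*Proof.* Part (a) is immediate from the PL inequality. For (b), a smooth $\mu$-PL function satisfies $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ [3, Theorem 2 and Appendix A]. Hence $\|\nabla f(x)\|\ge\mu\operatorname{dist}(x,X^*)$. The claim follows because $s(\cdot)$ is $M$-Lipschitz. ∎

## B Useful Lemmas

In this section we use Assumption 1, the bound $\eta\le c/\Lambda$, and the following consequence of Assumption 3:
$$s(x)\le\sqrt\rho\,\|\nabla f(x)\|+\sigma . \tag{6}$$
The constant $c\le1/90$ is taken sufficiently small. The constants denoted by $C$ or hidden in $\lesssim$ do not depend on it.

**Parameters.** Put
$$\lambda=\eta nM,\quad \varepsilon=\frac{\lambda e^{9\lambda}}{n^{1/5}},\quad \nu=\min\{\sqrt{\eta L},\eta L\sqrt n\}+\eta M,\quad\vartheta=\nu\sqrt\rho+\frac{\lambda e^\lambda}{\sqrt n}.$$
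Since $\lambda\le c\ln n$, we have $\varepsilon\le c\,n^{-1/10}\ln n\le4c$. Moreover,
$$\nu\le\frac{2\lambda}{\sqrt n},\qquad\vartheta\le\sqrt c+5c,\qquad\eta M+\lambda e^{8\lambda}\eta L\le\nu. \tag{7}$$
The first bound uses $L\le M$, and the second uses (3). The third holds because $\lambda e^{8\lambda}\le\sqrt n$ and $\lambda e^{8\lambda}\sqrt{\eta L}\le\lambda e^{8\lambda}\sqrt{\lambda/n}\le\varepsilon\le1$.

**One epoch.** Fix an epoch, condition on its starting point $x_0$, drop the index $t$, and let $s=s(x_0)$. Let $\mathcal F_k$ be generated by $\pi_1,\dots,\pi_k$, and let $\mathbb E_k$ be the corresponding conditional expectation.

For a random vector $X=X(\pi)$, write $\|X\|_\pi=(\mathbb E\|X\|^2)^{1/2}$, with inner product $\langle\cdot,\cdot\rangle_\pi$. For a transposition $\tau=(p\,q)$ of two positions, let $X^\tau(\pi)=X(\pi\circ\tau)$. The map $X\mapsto X^\tau$ is a linear isometry and an involution.

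Define
$$\xi_i=\nabla f_i(x_0)-\nabla f(x_0),\qquad r_i(x)=\nabla f_i(x)-\nabla f(x)-\xi_i .$$
Each $r_i$ is $2M$-Lipschitz, $r_i(x_0)=0$, and $\sum_ir_i\equiv0$. With $Z_k=\sum_{j<k}\xi_{\pi_{j+1}}$ and $Q_k=\sum_{j<k}r_{\pi_{j+1}}(x_j)$, the update reads
$$x_k=x_0-\eta\sum_{j<k}\nabla f(x_j)-\eta Z_k-\eta Q_k. \tag{8}$$
Finally, with maxima over $0\le k\le n$ and all transpositions $\tau$, set
$$R=\max_k\|x_k-x_0\|_\pi,\quad\beta=\max_{k,\tau}\|x_k-x_k^\tau\|_\pi,\quad B=\beta+\frac R{\sqrt n},\quad G^2=\frac1n\sum_{k<n}\|\nabla f(x_k)\|_\pi^2 .$$

The first lemma is the variance formula for sampling without replacement [4, Lemma 1].

**Lemma 1.** *For $l=|k-j|$, we have $\|Z_k-Z_j\|_\pi^2=\frac{l(n-l)}{n-1}\cdot\frac1n\sum_i\|\xi_i\|^2\le l\,s^2$.*

We split each increment of $Q$ into a bias and a martingale difference:
$$b_k=\mathbb E_k\,r_{\pi_{k+1}}(x_k)=\frac1{n-k}\sum_{q>k}r_{\pi_q}(x_k),\qquad d_k=r_{\pi_{k+1}}(x_k)-b_k .$$
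Centering does not increase the second moment, so $\|d_k\|_\pi\le2MR$.

**Lemma 2 (Bias).** *For $k<n$, $\ \|b_k\|_\pi\le4MB\sqrt{n/(n-k)}$. Consequently, $\sum_{k<n}\|b_k\|_\pi\le8nMB$ and $\max_k\|Q_k\|_\pi\le10nMB$.*

*Proof.* Since $b_0=0$, let $1\le k<n$. Consider the $k(n-k)$ transpositions $\tau=(p\,q)$ with $p\le k<q$, and put $Y_\tau=r_{\pi_q}(x_k)-r_{\pi_p}(x_k)$. Because $\sum_ir_i\equiv0$, the average of the $Y_\tau$ is $\frac nkb_k$.

The operator $D_\tau X=(X-X^\tau)/2$ is an orthogonal projection. Applying $\tau$ exchanges the two labels in $Y_\tau$, while a transposition $\tau'$ disjoint from $\tau$ leaves them in place. The Lipschitz property of the $r_i$ therefore gives
$$\|Y_\tau-D_\tau Y_\tau\|_\pi=\tfrac12\|Y_\tau+Y_\tau^\tau\|_\pi\le2M\beta,\qquad\|D_{\tau'}Y_\tau\|_\pi\le2M\beta .$$
For disjoint $\tau,\tau'$ the projections commute, so
$$\langle D_\tau Y_\tau,D_{\tau'}Y_{\tau'}\rangle_\pi=\langle D_{\tau'}Y_\tau,D_\tau Y_{\tau'}\rangle_\pi\le4M^2\beta^2 .$$
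The fraction of pairs $(\tau,\tau')$ that are not disjoint is at most $\frac1k+\frac1{n-k}=\frac n{k(n-k)}$. For these pairs we use $\|Y_\tau\|_\pi\le4MR$. The average of the $D_\tau Y_\tau$ thus has squared norm at most $4M^2\beta^2+16M^2R^2\frac n{k(n-k)}$. It follows that
$$\|b_k\|_\pi\le\frac kn\Big(4M\beta+4MR\sqrt{\tfrac n{k(n-k)}}\Big)\le4M\Big(\beta+\frac R{\sqrt{n-k}}\Big),$$
which implies the first claim. The others follow from $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and $\|\sum_{j<k}d_j\|_\pi\le2MR\sqrt n\le2nMB$. ∎

**Lemma 3 (Stability).** $\ M\beta\le2\eta Ms+4\lambda e^{7\lambda}\eta Ls+C\varepsilon MB$.

*Proof.* **Step 1: a crude bound.** We have $\|x_{k+1}-x_0\|\le(1+\eta M)\|x_k-x_0\|+\eta\|\nabla f_{\pi_{k+1}}(x_0)\|$. Hence $M\|x_k-x_0\|\le\lambda e^\lambda s$ for every permutation.

Now compare the runs for $\pi$ and $\pi\circ(p\,q)$. Each step multiplies their distance by at most $1+\eta M$. Each of the steps $j\in\{p,q\}$ also adds at most $\eta\|\nabla f_{\pi_p}(x_{j-1})-\nabla f_{\pi_q}(x_{j-1})\|$, whose root mean square is at most $2\eta s(1+\lambda e^\lambda)\le2e^{2\lambda}\eta s$. Thus
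$$\beta\le4e^{3\lambda}\eta s. \tag{9}$$

To refine this, let $W_k=x_k+\eta Z_k$ and $\omega_k=\max_\tau\|W_k-W_k^\tau\|_\pi$. Since $\|Z_k-Z_k^\tau\|_\pi\le2s$,
$$\beta\le2\eta s+\max_k\omega_k. \tag{10}$$
If both positions of $\tau$ are at most $k$, then $Z_k^\tau=Z_k$ and so $\|x_k-x_k^\tau\|_\pi\le\omega_k$. We now bound $Q_k-Q_k^\tau$ for $\tau=(p\,q)$ with $p<q$.

**Step 2: the martingale part.** For $j\le p-2$ we have $d_j=d_j^\tau$. For $j\in\{p-1,q-1\}$ we use $\|d_j-d_j^\tau\|_\pi\le4MR$.

For $j\ge p$, let $\mathcal G_j$ be generated by $\mathcal F_j$ and $\pi_q$. This filtration is invariant under $\tau$. If $j\ge p$ and $j\ne q-1$, then $d_j-d_j^\tau$ is $\mathcal G_{j+1}$-measurable, and it differs from $r_{\pi_{j+1}}(x_j)-r_{\pi_{j+1}}(x_j^\tau)$ by a $\mathcal G_j$-measurable vector. After centering given $\mathcal G_j$, these terms are therefore orthogonal, each with norm at most $2M\beta$.

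The conditional means are
$$\mathbb E[d_j\mid\mathcal G_j]=\frac{b_j-r_{\pi_q}(x_j)}{n-j-1}\quad(p\le j\le q-2),\qquad\mathbb E[d_j\mid\mathcal G_j]=0\quad(j\ge q).$$
The first has norm at most $4MR/(n-j-1)$. Also $\mathbb E[d_j^\tau\mid\mathcal G_j]=(\mathbb E[d_j\mid\mathcal G_j])^\tau$. Summing and using $R\le\sqrt nB$ gives
$$\Big\|\sum_{j<k}(d_j-d_j^\tau)\Big\|_\pi\lesssim M\beta\sqrt n+MR\ln n\lesssim n^{4/5}MB. \tag{11}$$

**Step 3: smoothing the bias.** Let $m=\lceil\sqrt n\rceil$. For $j<m$, set $\hat b_j=\mathbb Eb_j$. For $j\ge m$, the increments $\mathbb E_lb_j-\mathbb E_{l-1}b_j$ are orthogonal in $l$. So there is a deterministic $l=l(j)\in\{j-m+1,\dots,j\}$ with
$$\|\mathbb E_lb_j-\mathbb E_{l-1}b_j\|_\pi\le\|b_j\|_\pi/\sqrt m. \tag{12}$$
Set $\hat b_j=\mathbb E_lb_j$.

The residual $b_j-\hat b_j$ is $\mathcal F_j$-measurable, and for $j\ge m$ it has mean zero given $\mathcal F_{j-m}$. Residuals whose indices differ by at least $m$ are thus orthogonal. By Lemma 2,
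$$\Big\|\sum_{j<k}(b_j-\hat b_j)\Big\|_\pi\le\Big(2m\sum_{j<n}\|b_j\|_\pi^2\Big)^{1/2}\lesssim MB\sqrt{mn\ln n}\lesssim n^{4/5}MB. \tag{13}$$

**Step 4: the smoothed bias changes little under a swap.** We claim that for every $\tau=(p\,q)$,
$$\|\hat b_j-\hat b_j^\tau\|_\pi\le4M\omega_j+2\|b_j\|_\pi/\sqrt m. \tag{14}$$
This is trivial for $j<m$. Otherwise let $l=l(j)$. There are four cases.

- If $p>l$, the left side is zero.
- If $q\le l$, then $\hat b_j-\hat b_j^\tau=\mathbb E_l[b_j-b_j^\tau]$. The labels $\pi_{j+1},\dots,\pi_n$ are unchanged, so the norm is at most $2M\|x_j-x_j^\tau\|_\pi\le2M\omega_j$.
- If $p=l$, then $\mathbb E_{l-1}b_j$ is invariant under $\tau$, and (12) gives the bound $2\|b_j\|_\pi/\sqrt m$.
- If $p<l<q$, write $(p\,q)=(p\,l)(l\,q)(p\,l)$. Each swap is an isometry, so the triangle inequality and the previous two cases give (14).

**Step 5: conclusion.** By (8), $W_k=x_0-\eta\sum_{j<k}\nabla f(x_j)-\eta Q_k$. Combining (11), (13), (14) and Lemma 2 yields
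$$\omega_k\le\eta nL\beta+C\lambda n^{-1/5}B+4\eta M\sum_{j<k}\omega_j .$$
By induction, $\omega_k\le e^{4\lambda}(\eta nL\beta+C\lambda n^{-1/5}B)$. Insert (9) in the first term, apply (10), and multiply by $M$. ∎

**Lemma 4.** $\ \nu s+(1+\eta nL)MB\lesssim\vartheta G+\nu\sigma$.

*Proof.* By (8) and Lemmas 1 and 2,
$$MR\le\lambda G+\frac{\lambda s}{\sqrt n}+10\lambda MB. \tag{15}$$
Divide by $\sqrt n$ and add Lemma 3. The coefficient of $MB$ on the right is $O(\varepsilon)$, so for small $c$ it can be absorbed:
$$MB\lesssim(\eta M+\lambda e^{7\lambda}\eta L)s+\lambda G/\sqrt n .$$
Multiply by $1+\eta nL\le e^\lambda$. Using $\eta nL\cdot\eta M=\lambda\eta L$ for the first term, and then (7), we get
$$(1+\eta nL)MB\lesssim\nu s+\lambda e^\lambda G/\sqrt n. \tag{16}$$

Choose $k<n$ with $\|\nabla f(x_k)\|_\pi\le G$. Since $s(\cdot)$ is $M$-Lipschitz, (6) gives $s\le\sqrt\rho\,G+\sigma+MR$. Substitute (15) and (16). The resulting coefficients $\lambda/\sqrt n$, $\lambda\nu$ and $\lambda^2e^\lambda/\sqrt n$ are all $O(\varepsilon)$, so
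$$s\lesssim(\sqrt\rho+\lambda)G+\sigma .$$
As $\nu\lambda\le2\lambda e^\lambda/\sqrt n$, this gives $\nu s\lesssim\vartheta G+\nu\sigma$. Together with (16), the lemma follows. ∎

**Lemma 5 (Descent).** *There are random points $\tilde x_0,\dots,\tilde x_n$ with $\tilde x_0=x_0$ and $\tilde x_n=x_n$ such that, for $H^2=\frac1n\sum_{k<n}\|\nabla f(\tilde x_k)\|_\pi^2$, we have $G\lesssim H+\nu\sigma$ and*
$$\mathbb Ef(\tilde x_{k+1})\le\mathbb Ef(\tilde x_k)-\frac\eta2\|\nabla f(\tilde x_k)\|_\pi^2+C\eta(\vartheta^2H^2+\nu^2\sigma^2). \tag{17}$$

*Proof.* If $\eta nL\le1$, treat the epoch as one block. Otherwise let $\ell=\lceil1/(\eta L)\rceil\le n$, and split the epoch into blocks with lengths in $[\ell,2\ell]\subset[\frac1{\eta L},\frac4{\eta L}]$. Let $\bar Z_k$ be the piecewise linear interpolation of $Z_k$ between block endpoints. Lemma 1 gives
$$\eta L\|Z_k-\bar Z_k\|_\pi+\|\bar Z_{k+1}-\bar Z_k\|_\pi\le3\nu s. \tag{18}$$
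Indeed, in the first case $\bar Z\equiv0$, and the left side is at most $\eta L\sqrt n\,s$. In the second case it is at most $3\sqrt{\eta L}\,s$. In each case the expression obtained is the one that attains the minimum in $\nu$.

Define $\tilde x_k=x_k+\eta(Z_k-\bar Z_k)+\eta(Q_k-\frac knQ_n)$, which has the required endpoints. By (8), $\tilde x_{k+1}=\tilde x_k-\eta(\nabla f(\tilde x_k)+e_k)$, where
$$e_k=\nabla f(x_k)-\nabla f(\tilde x_k)+\bar Z_{k+1}-\bar Z_k+Q_n/n .$$
By (18) and Lemma 2, both $\|e_k\|_\pi$ and $\|\nabla f(x_k)-\nabla f(\tilde x_k)\|_\pi$ are at most
$$\mathcal E=3\nu s+10(1+2\eta nL)MB .$$
Hence $G\le H+\mathcal E$. Lemma 4 gives $\mathcal E\lesssim\vartheta G+\nu\sigma$. Since $\vartheta$ is small by (7), we conclude that $\mathcal E\lesssim\vartheta H+\nu\sigma$ and $G\lesssim H+\nu\sigma$.

Finally, $L$-smoothness and $\eta L\le1$ give, for every permutation,
$$f(\tilde x_{k+1})\le f(\tilde x_k)-\tfrac\eta2\|\nabla f(\tilde x_k)\|^2+\tfrac\eta2\|e_k\|^2 .$$
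This holds pathwise, so $\tilde x_k$ need not be $\mathcal F_k$-measurable. Taking expectations proves (17). ∎

## C Main Theorem Proofs

### C.1 Theorem 1 Proof

By Proposition 1(a), it suffices to treat Assumption 3. By Proposition 1(b), inequality (6) remains true if $\sqrt\rho$ is replaced by $\min\{\sqrt\rho,M/\mu\}$. This does not increase $\Lambda$, so we may assume $\sqrt\rho\le M/\mu$.

Let $\theta=\eta n\mu\le\lambda$. We claim that $e^\theta\vartheta\lesssim\sqrt c$. For $\theta\le1$ this follows from (7). For $\theta>1$ we have $\sqrt\rho\le\lambda/\theta\le\lambda$, so $\vartheta\le3\lambda e^\lambda/\sqrt n$ and $e^\theta\vartheta\le3\varepsilon$.

Put $F_k=\mathbb Ef(\tilde x_k)-f^*$ and $\zeta=1-\eta\mu/2$, so that $\zeta^n\ge e^{-\theta}$. Apply the PL inequality to half of the negative term in (17):
$$F_{k+1}\le\zeta F_k-\frac\eta4\|\nabla f(\tilde x_k)\|_\pi^2+C\eta(\vartheta^2H^2+\nu^2\sigma^2).$$
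Unrolling over the epoch gives
$$F_n\le\zeta^nF_0-\eta n\Big(\frac{e^{-\theta}}4-C\vartheta^2\Big)H^2+(1-\zeta^n)\frac{2C\nu^2\sigma^2}\mu .$$
By the claim, $e^{-\theta}/4\ge C\vartheta^2$ for small $c$, so the middle term can be dropped. Take total expectations and iterate over the $T$ epochs. Since $\nu^2\le2\min\{\eta L,\eta^2nL^2\}+2\eta^2M^2$, we obtain (4). ∎

For Remark 1, sum (17) directly to get $\frac{\eta n}4H^2\le F_0-F_n+C\eta n\nu^2\sigma^2$. Then use $G\lesssim H+\nu\sigma$ and sum over epochs.

### C.2 Theorem 2 Proof

The notation of Appendix B is not used here. Put $a=M/\sqrt\rho$, so that $\mu\le a\le L$ by (5).

**Reductions.** We construct an $L$-smooth, $a$-PL function $f$ with $f^*=0$, whose components are $M$-smooth and satisfy interpolation. Proposition 1(b), with $a$ in place of $\mu$, then gives the SGC with constant $\rho$.

It suffices to find an initial point such that $f$ is bounded away from zero on the set of all reachable end-of-epoch iterates. That set is closed under running further epochs. We may therefore take $x_0$ to be a point of it at which $f$ is within a factor of two of its infimum over the set.

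**Building blocks.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\psi(t)=\int_0^t\chi$, so $|\psi|\le2$. In any dimension, let $\Gamma(z)=1-\chi(\|z\|)$.

In $\mathbb R^n$, let $v_i=e_i-\frac1n\mathbf 1$, and let $v_A=\sum_{i\in A}v_i$ for $A\subseteq[n]$. Then $\|v_A\|_\infty\le1$ and $v_\emptyset=v_{[n]}=0$. For any other pair of distinct sets, $\|v_A-v_S\|\ge1/\sqrt2$, because $\mathbf 1_A-\mathbf 1_S$ is a nonconstant integer vector. For $y\in\mathbb R^n$ and $\emptyset\ne A\ne[n]$, define
$$\Phi_i(y)=\psi(y_i)-\frac1n\sum_j\psi(y_j),\qquad\chi_A(y)=\chi(8\|y-v_A\|),\qquad w_i(A)=\frac{|A|}n-\mathbf 1_{\{i\in A\}} .$$
We use the following properties.

- We have $\sum_i\Phi_i=0$, $\ \sum_iw_i(A)=0$ and $|w_i(A)|\le1$.
- If $\|y\|_\infty\le1$, then $\nabla\Phi_i(y)=v_i$.
- The $\chi_A$ have disjoint supports. For every $S\subseteq[n]$, $\ \chi_A(v_S)=\mathbf 1_{\{A=S\}}$ and $\nabla\chi_A(v_S)=0$.
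- The values, gradients and Hessians (in operator norm) of $\psi$, $\Gamma$, $\Phi_i$ and $\chi_A$ are bounded by a universal constant. This property is preserved by products of two such functions and by sums with disjoint supports. It is also preserved by translations, and by $g\mapsto\gamma^2g(\cdot/\gamma)$ for $0<\gamma\le1$.

Apart from one scalar example, the instances have the form
$$f_i=f-\delta g_i,\qquad\textstyle\sum_ig_i=0,\qquad\gamma:=\eta\delta\le1 .$$
By the last property, all the $g_i$ below satisfy $\|\nabla^2g_i\|\le K_0$ for a universal $K_0$. Let $c_0=\min\{10^{-4},1/(2K_0)\}$. Then $f_i$ is $M$-smooth whenever $f$ is $M/2$-smooth and $\delta\le c_0M$.

Set $C_1=50/c_0$ and $C_2=32C_1^2$. The constant $C_3$ is chosen in Case 3, and $C_*=C_1+C_2+C_3$. The constant $\rho_0$ is chosen last, sufficiently large. If $\eta\Lambda\ge C_*$, then one of the following three cases applies.

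#### Case 1: $\eta nM\ge C_1\ln n$

Suppose first that $\eta M>10$. Choose numbers $h_i$ with $\sum_ih_i=0$ and $M/4\le|h_i|\le M/2$. This can be done with opposite pairs and, for odd $n$, the triple $(M/2,-M/4,-M/4)$. Let $f_i(z)=\frac12(a+h_i)z^2$ on $\mathbb R$. For $\rho\ge400$ we have $M/5\le|a+h_i|\le M$. Hence $|1-\eta(a+h_i)|\ge1$, and $|z|$ never decreases.

Now suppose that $\eta M\le10$, and take $\delta=c_0M$. For large $\rho_0$,
$$\frac{50\ln n}n\le\gamma\le10^{-3},\qquad\eta a\le10^{-3}\gamma .$$
Let $\mathcal A=\{A:n/4\le|A|\le3n/4\}$. For $(y,z)\in\mathbb R^n\times\mathbb R^{\mathcal A}$, define $f=\frac a2\|z\|^2$ and
$$g_i=\Gamma(z)\Big[\Phi_i(y)+\gamma^2\sum_{A\in\mathcal A}w_i(A)\,\chi_A(y/\gamma)\,\psi(z_A/\gamma)\Big]+\frac12\sum_{A\in\mathcal A}w_i(A)z_A^2 .$$
The last sum has a diagonal Hessian of norm at most $1$. The function $f$ is $a$-smooth and $a$-PL, and all gradients vanish on $\{z=0\}$.

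Start from $y=0$ and $z_A=2^{n+1}$ for all $A$. Let $S$ denote the set of samples already used in the current epoch. As long as $\|z\|\ge2$, we have $y=\gamma v_S$, and the step with sample $i\notin S$ is
$$y\leftarrow y+\gamma v_i,\qquad z_A\leftarrow\big(1-\eta a+\gamma w_i(A)\big)z_A+\mathbf 1_{\{A=S\}}\,\gamma^2\frac{|A|}n\chi(z_A/\gamma).$$
The additive term is nonnegative. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, the multiplier satisfies
$$1-\eta a+\gamma w_i(A)\ge\exp\big(\gamma w_i(A)-\gamma/100\big)\ge\tfrac12. \tag{19}$$
In particular, all $z_A$ stay positive.

We prove by induction that $\|z\|\ge2$ at every iterate. In the first epoch this follows from (19). Consider an iterate in a later epoch, with used set $S$, and assume the claim for all earlier iterates.

The previous permutation has prefix sets of sizes $\lceil n/4\rceil$ and $\lfloor3n/4\rfloor$. They differ in at least $n/2-2$ elements. So one of them, call it $A$, satisfies $|A\triangle S|\ge n/4-1$.

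Immediately after the step that followed the prefix $A$, we had $z_A\ge\gamma^2/4$. If $z_A\le\gamma$ before that step, this is due to the additive term. Otherwise it is due to (19).

At most $2n$ steps have been taken since then. The sum of $w_i(A)$ over these steps is at least
$$\sum_{i\notin A}w_i(A)-1+\sum_{i\in S}w_i(A)=\sum_{i\in S\setminus A}w_i(A)-\sum_{i\in A\setminus S}w_i(A)-1\ge\frac{|A\triangle S|}4-1\ge\frac n{16}-\frac54 .$$
By (19), the current iterate satisfies
$$z_A\ge\frac{\gamma^2}4\exp\Big(\gamma\Big(\frac n{16}-\frac54-\frac n{50}\Big)\Big)\ge\frac{\gamma^2}8e^{\gamma n/25}\ge\frac{\gamma^2n^2}8\ge2 .$$
This completes the induction, and $f\ge2a$ at all times.

#### Case 2: $\eta nM<C_1\ln n$ and $\eta M\sqrt\rho\ge C_2$

This instance cancels the descent with a drift of order $\eta^2$ per step. A drift of this order also appears in the backward error analysis of RR [22].

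Take $\delta=M/C_1\le c_0M$. Then $\gamma\le\ln n/n$ and $\gamma^2/(\eta a)=\eta M\sqrt\rho/C_1^2\ge32$. In particular, $\eta an\le\gamma^2n/32\le1/2$. For $\kappa\in[0,1]$, define
$$u_0=4,\qquad u_{k+1}=(1-\eta a)u_k+\kappa\gamma^2k/n .$$
Since $(1-\eta a)^n\ge1-\eta an\ge1/2$, we have $u_k\ge2$ for all $k\le n$. If $\kappa=0$, then $u_n<4$. If $\kappa=1$, then $u_n\ge4-4\eta an+\gamma^2n/8\ge4$. By continuity we can fix $\kappa$ with $u_n=4$.

For $(u,y)\in\mathbb R\times\mathbb R^n$, let $f=\frac a2u^2$ and
$$g_i=\Gamma(u)\Big[\Phi_i(y)+\kappa\gamma^2\sum_{\emptyset\ne A\ne[n]}w_i(A)\,\chi_A(y/\gamma)\,\psi\Big(\frac{u-u_{|A|}}\gamma\Big)\Big].$$
Again $f$ is $a$-smooth and $a$-PL, and all gradients vanish on $\{u=0\}$. For $i\notin S$, the step with sample $i$ maps $(u_{|S|},\gamma v_S)$ to $(u_{|S|+1},\gamma v_{S\cup\{i\}})$. Hence every epoch that starts at $(4,0)$ ends at $(4,0)$, where $f=8a$.

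#### Case 3: $\eta M\sqrt\rho<C_2$ and $\eta L\min\{\rho,\sqrt{n\rho}\}\ge C_3$

As in [18, 19], this instance turns the excursions within an epoch into a drift, using a nonlinearity of $\nabla f$.

Take $\delta=c_0M$, so that $\gamma=c_0\eta a\sqrt\rho\le c_0C_2/\sqrt\rho$. For a constant $c_1\in(0,1)$, set
$$K=160\max\{1,\|\chi'\|_\infty\},\quad m=\min\{\lfloor n/2\rfloor,\lfloor c_1\rho\rfloor\},\quad r=\frac{\gamma\sqrt m}{12},\quad b=\frac{Ka}r .$$
We have $r\le c_0C_2\sqrt{c_1}$ and $\eta am/r\le12\sqrt{c_1}/c_0$. Choose $c_1$ small, and then $\rho_0$ large, so that
$$r\le1,\qquad\eta am\le\frac r{4K},\qquad m\ge1,\qquad\gamma\le\frac12. \tag{20}$$
For $(u,y)\in\mathbb R\times\mathbb R^n$, define
$$f=au^2+\frac b2\|y\|^2-40\,a\,r\,\psi\Big(\frac{u-4}r\Big)\Gamma(y/r),\qquad g_i=\Gamma(u)\Phi_i(y).$$

*Smoothness.* We have
$$\|\nabla^2f\|\lesssim\frac ar=\frac{12}{c_0\eta\sqrt{m\rho}}\lesssim\frac1{\eta\min\{\rho,\sqrt{n\rho}\}}\le\frac L{C_3}.$$
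Choose $C_3$ so that $f$ is $L/2$-smooth.

*The PL inequality.* The gradient in $y$ is $\nabla_yf=\tilde b(u,y)\,y$ for a scalar $\tilde b$ with $|\tilde b-b|\le80a\|\chi'\|_\infty/r\le b/2$. Integrating from $y=0$ gives
$$au^2+\tfrac b4\|y\|^2\le f\le au^2+b\|y\|^2 .$$
Thus the origin is the only minimizer, and every $\nabla g_i$ vanishes there. Also $|\partial_uf-2au|\le40a\Gamma(y/r)\le40a\|y\|/r\le b\|y\|/4$. Since $b\ge160a$,
$$\|\nabla f\|^2\ge2a^2u^2-\tfrac1{16}b^2\|y\|^2+\tfrac14b^2\|y\|^2\ge2af .$$

*The dynamics.* Start at $(4,0)$, number the steps consecutively across epochs, and let $i_k$ be the sample used at step $k$. While $u_k\ge2$ and $\|y_k\|_\infty\le1$,
$$y_{k+1}=(1-\eta\tilde b_k)y_k+\gamma v_{i_k},\qquad u_{k+1}=(1-2\eta a)u_k+40\eta a\,\chi\Big(\frac{u_k-4}r\Big)\Gamma(y_k/r),$$
where $0\le\eta\tilde b_k\le1/(2m)$ by (20).

The condition on $y_k$ is maintained. To see this, let $Y_k=\gamma\sum_{j<k}v_{i_j}$. Complete epochs contribute zero, so $\|Y_k\|_\infty\le\gamma$. Moreover,
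$$y_{k+1}-Y_{k+1}=(1-\eta\tilde b_k)(y_k-Y_k)+\eta\tilde b_k(-Y_k)$$
is a convex combination. Hence $\|y_k-Y_k\|_\infty\le\gamma$ and $\|y_k\|_\infty\le2\gamma\le1$.

*Excursions occur for every ordering.* Suppose steps $k,\dots,k+m-1$ lie in one epoch. Then
$$y_{k+m}=p\,y_k+\gamma\sum_{j=k}^{k+m-1}p_jv_{i_j},$$
where the indices $i_j$ are distinct and $p,p_j\in[\frac12,1]$. As $m\le n/2$,
$$\Big\|\sum_jp_jv_{i_j}\Big\|^2=\sum_jp_j^2-\frac1n\Big(\sum_jp_j\Big)^2\ge\Big(1-\frac mn\Big)\sum_jp_j^2\ge\frac m8 .$$
Thus $\|y_k\|+\|y_{k+m}\|\ge\gamma\sqrt{m/8}\ge4r$. So $\Gamma(y/r)=1$ at one of the times $k$ and $k+m$.

*The trap.* Split every epoch into blocks with lengths in $[2m,4m]$. We show that a block that starts at a value $\bar u\ge4$ ends with $u\ge4$.

Throughout the block, $u\ge(1-8\eta am)\bar u\ge2$, so the dynamics above apply. If $\bar u\ge4+r/2$, the same inequality and (20) give $u\ge4+r/2-40\eta am\ge4$.

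Suppose instead that $\bar u\in[4,4+r/2]$. While $u\in[3,5]$, a step changes $u$ by at most $40\eta a$. Since $160\eta am\le r/2$, the block stays in $|u-4|\le r$, where the factor $\chi$ equals $1$. By the previous paragraph, $\Gamma(y/r)=1$ on at least $m$ of its first $2m$ steps. The net change in $u$ is therefore at least $40\eta am-10\eta a\cdot4m=0$.

Hence $u\ge4$ and $f\ge16a$ at the end of every epoch. This completes the three cases. ∎

For Remark 4, the $g_i$ in Cases 2 and 3 are bounded, so each $f_i$ is bounded below. In Case 1, only finitely many points are reachable from $x_0$ within $T$ epochs. In $f_i-f$, replace each scalar square by a Huber function whose quadratic region contains the coordinates of all these points. This preserves the assumptions and the first $T$ epochs, and it makes each $f_i$ bounded below.

### C.3 Corollary 1 Proof

The upper bound is Theorem 1 with $\eta=c/\Lambda$, rounded up to a whole number of epochs.

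For the lower bound, at least one epoch is needed, and Theorem 2 rules out $\eta\ge C_*/\Lambda$. If $\eta<C_*/\Lambda$, then (5) gives $\eta\mu\le C_*\mu/(M\sqrt\rho)\le C_*/\rho\le1/2$ for large $\rho_0$. Take $f_i(x)=\frac\mu2x^2$ for all $i$. For every ordering,
$$f(x_n^T)=(1-\eta\mu)^{2nT}f(x_0)\ge e^{-4\eta\mu nT}f(x_0).$$
Reaching relative accuracy $\epsilon$ therefore requires $nT\ge\frac{\Lambda}{4C_*\mu}\ln\frac1\epsilon$. ∎
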